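# ON $L_p$-NORMS OF MULTIVARIATE DENSITY ESTIMATORS WITH GROWING $p$

Claude

*Autonomous unpublished manuscript*

Limit laws are obtained for the $L_p$-error of a kernel estimator of a continuous density on $\mathbb R^d$, when $p\in[1,\infty]$ depends on the sample size. The error is taken over a compact set of probability less than one. The kernel is compactly supported and mildly regular, the bias is at most of the order of the pointwise standard deviation, and the bandwidth satisfies $h\to0$ and $nh^d/\min(p,\log h^{-d})\to\infty$. The $p$th power of the error is asymptotically normal if and only if $\limsup p/\log h^{-d}\le1$. Beyond this threshold, stable and Gumbel laws appear.

*Key words and phrases.* Kernel estimate, $L_p$-norm, central limit theorem, stable law, Gumbel law, Poisson process.

## 1. Introduction

Suppose that $X,X_1,X_2,\dots$ are independent random vectors in $\mathbb R^d$ with common density $f$. The estimator with kernel $K$ and bandwidth $h=h(n)$ is

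$$f_n(t)=\frac1{nh^d}\sum_{i\le n}K\Big(\frac{t-X_i}h\Big).\tag{1.1}$$

We measure its error by

$$I_n(p)=\int|f_n-f|^p\,d\mu,\qquad d\mu(t)=\omega(t)\,dt .$$

Asymptotic normality of $I_n(2)$ goes back to Bickel and Rosenblatt (1973) and Hall (1984). Any fixed $p$ was treated by Csörgő and Horváth (1988) for $d=1$ and by Horváth (1991) for $d=2$. The latter paper assumes a positive, twice differentiable density, $h=O(n^{-1/6})$ and $nh^4\to\infty$. Beirlant and Mason (1995) developed its Poissonization into a general method. This led to a central limit theorem for $\int|f_n-Ef_n|$ for every density on the line, when $h\to0$ and $nh^2\to\infty$ [Giné, Mason and Zaitsev (2003)], and to rates of convergence [Zaitsev (2014)].

For $p=\infty$ the limit is the Gumbel law [Bickel and Rosenblatt (1973), Rosenblatt (1976), Rio (1994), Giné, Koltchinskii and Sakhanenko (2004)]. We know of no limit theorem for density estimators between these two cases.

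Here $p=p(n)\in[1,\infty]$ is arbitrary. We extend Horváth's theorem up to the exact point where normality fails, and we find the limit laws beyond it. Such transitions are known for power sums of independent, identically distributed variables [Schlather (2001), Bogachev (2006), Janßen (2010)] and for the random energy model [Bovier, Kurkova and Löwe (2002)]. They suggested the form of our result. In those settings the tail of a summand is given. Here it must be derived, for the norm of a nonstationary, non-Gaussian field.

Write

$$\nu=nh^d,\quad L=\log h^{-d},\quad q=\min(p,L),\quad f_{(n)}=Ef_n,\quad m_n=\nu^{1/2}(f_{(n)}-f).$$

Our assumptions are as follows.

- **(C1)** $K$ is bounded and measurable, has compact support, and $\int K=1$.
- **(C2)** $\omega$ is nonnegative, bounded and measurable, and vanishes outside a compact set $A$.
- **(C3)** $f$ is continuous on a neighborhood of $A$, $\int f\omega>0$ and $P\{X\in A\}<1$.
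- **(C4)** $h\to0$ and $\nu/q\to\infty$.
- **(C5)** $\sup_A|m_n|=O(1)+o(q^{1/2})$.
- **(C6)** $\int\sup_{|t|\le\delta}|K(y+t)-K(y)|\,dy=O(\delta^\gamma)$ as $\delta\to0$, for some $\gamma>0$.

For $p=1$ and $p=\infty$, (C4) is the usual bandwidth condition for consistency. Condition (C6) is used only at and beyond the threshold. It holds for a Hölder function times the indicator of a convex body. Nothing about $m_n$ is used except its size. Hence all the results also hold for $f_n-f_{(n)}$, with $m_n=0$ and no bias condition.

Let $D=\int K^2$, let $F$ be the $\mu$-essential supremum of $f$, and put

$$s^2=DF,\qquad J_n=\nu^{p/2}I_n(p),\qquad R_n=\nu^{1/2}\|f_n-f\|_{L_p(\mu)}.$$

For $0<\alpha<2$, let $Y_\alpha$ be the stable random variable with

$$\log Ee^{itY_\alpha}=\int_0^\infty\big(e^{ity}-1-ity\,c_\alpha(y)\big)\alpha y^{-\alpha-1}dy,$$

where $c_\alpha(y)$ is $0$, $1\{y\le1\}$ or $1$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

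**THEOREM 1.** *Assume (C1)–(C5) and $p/L\to\lambda\in[0,\infty]$. If $\lambda\ge1$, assume also (C6).*

(i) *If $\lambda<1$, then $(J_n-EJ_n)/(\operatorname{Var}J_n)^{1/2}\to_{\mathscr D}N(0,1)$.*

(ii) *If $1\le\lambda<\infty$, there are constants $a_n$ and $b_n$, with $b_n^{1/p}\sim e^{-1/\lambda}s(2L)^{1/2}$, such that*

$$\frac{J_n-a_n}{b_n}\to_{\mathscr D}\begin{cases}N(0,1),&\lambda=1,\\ Y_{2/\lambda},&\lambda>1.\end{cases}$$

*One may take $a_n=EJ_n$ if $\lambda<2$, and $a_n=0$ if $\lambda>2$.*

(iii) *If $\lambda=\infty$, there are constants $c_n\sim s(2L)^{1/2}$ such that, for all $x$,*

$$P\{(2L)^{1/2}(R_n-c_n)/s\le x\}\to\exp(-e^{-x}).$$

**COROLLARY.** *Assume (C1)–(C6) and $p(n)<\infty$. Some centering and scaling of $I_n(p)$ converges in distribution to $N(0,1)$ if and only if*

$$\limsup_{n\to\infty}p/\log h^{-d}\le1.$$

Stronger conditions give explicit constants. Let $G_n$ be a centered Gaussian field with covariance $h^{-d}EK((x-X)/h)K((y-X)/h)$. With $\phi(z)=|z|^p$, define

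$$e(n)=\int E\phi(G_n+m_n)\,d\mu,\qquad \beta(n)=\int E\phi'(G_n+m_n)f_{(n)}\,d\mu,$$

$$\sigma^2(n)=h^{-d}\operatorname{Var}\int\phi(G_n+m_n)\,d\mu-\beta^2(n).$$

**THEOREM 2.** *Assume the conditions of Theorem 1 and $nh^{2d}\to\infty$. If $\lambda<2$, then $EJ_n$ may be replaced by $e(n)$. If $\lambda<1$, then*

$$\frac{J_n-e(n)}{h^{d/2}\sigma(n)}\to_{\mathscr D}N(0,1).$$

The conditions of Horváth (1991), with smoothness understood on a neighborhood of $A$, imply those of Theorem 2. His theorem is therefore the case $d=2$ with $p$ fixed, subject to two corrections of its constants. He uses $Df(x)$ in place of $\operatorname{Var}G_n(x)$, which is harmless for symmetric $K$. He also omits $\beta^2(n)$, which is harmless if $m_n\to0$ uniformly.

In general both changes matter, as the case $p=d=2$ shows. The first moves the centering by $h\int yK^2(y)\,dy\cdot\int\nabla f\,d\mu+O(h^2)$, which can be of the order of the standard deviation. Also, $\beta(n)=2\int m_nf_{(n)}\,d\mu$ need not vanish at the optimal bandwidth. The corresponding term is present in Hall (1984).

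For smooth $K$ put

$$\Lambda=D^{-1}\int\nabla K\,\nabla K^{\top},\qquad V(t)=(2\pi/t)^{d/2}(\det\Lambda)^{-1/2}.$$

With $N$ standard normal, define $y_n$ by

$$\int_AP\{(Df(x))^{1/2}|N|>y_n\}\,dx=h^dV(2L).\tag{1.2}$$

**THEOREM 3.** *Assume the conditions of Theorem 1 with $\lambda>1$. Suppose also that $K\in C^3(\mathbb R^d)$, $A$ is a rectangle, $\omega=1_A$, $f$ is Lipschitz near $A$, $\nu/L^3\to\infty$ and $L^{1/2}\sup_A|m_n|\to0$. Then one may take*

$$b_n=h^dV(p)\,y_n^p,\qquad c_n=(h^dV(p))^{1/p}y_n,$$

*where $c_n=y_n$ if $p=\infty$.*

Outside the setting of Theorem 3, $b_n$ and $c_n$ are defined in the proofs through quantiles and truncated moments, and we have no closed form for them.

Poissonization and blocking are used as in Horváth (1991), and we return to a fixed sample size as in Beirlant and Mason (1995). The new step is Lemma 4. It obtains the tail regularity of local norms by dilating finitely many Poisson counts. No Gaussian approximation enters that step, and this is why (C4) suffices. The proof of Theorem 3 uses the sojourn approach to extremes [Berman (1992)].

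## 2. Proofs

The letters $c$ and $C$ denote positive constants that may change. All arguments apply along subsequences, so we may assume that $p$ is bounded or $p\to\infty$. After rescaling $K$ and $h$, we may assume that $K$ vanishes outside $[-\frac12,\frac12]^d$. After changing $\omega$ on a null set, $f\le F$ wherever $\omega>0$.

Put $g(x)=f(hx)$, $w(x)=\omega(hx)$, $m(x)=m_n(hx)$ and $\bar m=\sup_A|m_n|$. Let $\Pi$ be a Poisson process with intensity $\nu g$, let $\tilde\Pi=\Pi-E\Pi$, and define

$$Z(x)=\nu^{-1/2}\int K(x-y)\,\tilde\Pi(dy),\qquad S=\int|Z+m|^pw\,dx .$$

A star on a functional of $\Pi$ means that $\Pi$ is replaced by the points $X_1/h,\dots,X_n/h$. Thus $J_n=h^dS^*$. Uniformly within any bounded distance of $\{w>0\}$,

$$v(x):=\operatorname{Var}Z(x)=Dg(x)+o(1)\le s^2+o(1).$$

The symbol $\mathcal B$ denotes either the family of unit lattice cubes $Q$, or one of the families

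$$\mathcal B_{M,j}=\{j+(M+1)k+[0,M)^d:k\in\mathbb Z^d\},\qquad j\in\{0,\dots,M\}^d .$$

The integer $M$ is fixed unless stated otherwise. For $B\in\mathcal B$, let $\|\cdot\|_B$ be the norm of $L_p(B,w\,dx)$, and put

$$R_B=\|Z+m\|_B,\qquad T(u)=\sum_{B\in\mathcal B}P\{R_B>su\}.$$

Only the $O(e^L)$ cubes that meet $\{w>0\}$ contribute. The variable $R_B$ depends only on the points in $B^+=B+[-\frac12,\frac12]^d$. Hence the $R_Q$ are 1-dependent, and the $R_B$, $B\in\mathcal B_{M,j}$, are independent.

The plan is as follows. Lemma 1 transfers limit laws from $S$ to $S^*$. Lemmas 2–5 give the moments and tails of $R_B$ when $p\to\infty$, and Lemma 6 gives the variance when $p$ is bounded. The theorems then follow from limit theorems for triangular arrays.

Let $A_n=A/h+[-\frac12,\frac12]^d$ and $U=n^{-1/2}\tilde\Pi(A_n)$.

**LEMMA 1.** *Let $W=W_n$ be a functional of the restriction of $\Pi$ to $A_n$.*

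(a) *For large $n$, $E\psi(W^*)\le CE\psi(W)$ for every $\psi\ge0$. In particular, convergence to zero in probability and uniform integrability pass from $W$ to $W^*$.*

(b) *Suppose that $(W,U)\to_{\mathscr D}(W_0,U_0)$. If $W_0$ and $U_0$ are independent, then $W^*\to_{\mathscr D}W_0$. If they are jointly normal and centered, with $EW_0^2=1$ and $EW_0U_0=\tau$, then $W^*\to_{\mathscr D}N(0,1-\tau^2)$.*

PROOF. The sample is distributed as $\Pi$ conditioned to have $n$ points. Thus $E\psi(W^*)=E\psi(W)\ell_n$, where $\ell_n$ is the value of $P\{\Pi(A_n^c)=n-k\}/P\{\Pi(\mathbb R^d)=n\}$ at $k=\Pi(A_n)$. Put $a=1-P\{X\in A\}>0$. The local limit theorem for the Poisson law gives, uniformly,

$$\ell_n=a^{-1/2}\exp(-U^2/(2a))+o(1).$$

This proves (a). It also shows that $W^*$ converges to the law of $W_0$ given $U_0+U_0'=0$, where $U_0'$ is an independent $N(0,a)$ variable. Since $\operatorname{Var}(U_0+U_0')=1$, (b) follows. □

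Let $\eta=\nu^{-1/2}\int\psi\,d\tilde\Pi$, where $|\psi|\le C$ and $\operatorname{Var}\eta\le C$. The formula for the Laplace transform of a Poisson integral gives

$$\log Ee^{t\eta}=\tfrac12t^2\operatorname{Var}\eta\,\big(1+O(|t|\nu^{-1/2})\big),\qquad |t|\le\nu^{1/2}.\tag{2.1}$$

By the Gärtner–Ellis theorem, such variables, and vectors of finitely many of them, have Gaussian tails on the logarithmic scale at levels $u\to\infty$ with $u=o(\nu^{1/2})$.

**LEMMA 2.** *Suppose that $p\to\infty$ and $p=O(L)$, and put $\Theta=(2s^2p/e)^{p/2}$. For fixed $r\ge1$, uniformly on $\{w>0\}$,*

$$\{E(|Z(x)|+\bar m+1)^{rp}\}^{1/r}\le(r/2)^{p/2}\,\Theta\,e^{o(p)}.$$

*The same bound holds for $(ER_B^{rp})^{1/r}$. If $p$ is bounded, both quantities are bounded.*

PROOF. Use $|z|^k\le(k/(et))^k(e^{tz}+e^{-tz})$ and (2.1), with $k=rp$ and $t=k^{1/2}/s$. This gives $(E|Z(x)|^k)^{1/k}\le(1+o(1))s(k/e)^{1/2}$. For bounded $p$, take $t=1$ instead. Now apply (C5) and Minkowski's inequality. □

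**LEMMA 3.** *If $p\to\infty$ and $u^2\asymp q$, then $T(u)\ge\exp(L-u^2/2+o(u^2))$.*

PROOF. Fix $\varepsilon>0$; the constants below may depend on it. For some $c$, the set $A_0=\{f>F-\varepsilon,\ \omega>c\}$ has positive measure. The set $h\bigcup B$ is periodic, with period tending to zero and density at least $2^{-d}$. Therefore $|(A_0/h)\cap\bigcup B|\ge ce^L$.

It follows that at least $ce^L$ cubes $B$ contain a subset of $A_0/h$ of measure at least $c$ and diameter at most $\varepsilon$. Let $\eta_B$ be the average of $Z$ over this subset. Hölder's inequality gives

$$R_B\ge c^{1/p}(|\eta_B|-\bar m).$$

Translation is continuous in $L_2$, so $\operatorname{Var}\eta_B\ge s^2-\varepsilon'$ for large $n$, where $\varepsilon'\to0$ with $\varepsilon$. Since $\bar m=o(u)$ and $u=o(\nu^{1/2})$, (2.1) yields

$$\log P\{R_B>su\}\ge-\frac{s^2u^2}{2(s^2-\varepsilon')}+o(u^2).$$

Sum over these cubes and let $\varepsilon\to0$. □

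**LEMMA 4.** *Assume (C6), $p\to\infty$ and $u^2\asymp q$. Then*

$$\max_BP\{R_B>su\}\le e^{-u^2/2+o(u^2)},\qquad T(u)=e^{L-u^2/2+o(u^2)},\tag{2.2}$$

*and, for every real $t$,*

$$T(u+t/u)/T(u)\to e^{-t}.\tag{2.3}$$

PROOF. Write $\|\cdot\|_\infty$ for the essential supremum over $B$. Note that $\|\cdot\|_B\le(1+o(1))\|\cdot\|_\infty$. All estimates below are uniform in $B$.

*Step 1: two inequalities.* By (C6), the class $\{K(x-\cdot):x\in B\}$ has polynomial $L_2$ bracketing numbers under every law with a bounded density. The expected supremum of an empirical process is bounded by a constant times the bracketing entropy integral [van der Vaart (1998), Corollary 19.35]. So, for independent $X'_l$ with such a law,

$$E\Big\|\sum_{l\le k}\big(K(\cdot-X'_l)-EK(\cdot-X'_l)\big)\Big\|_\infty\le Ck^{1/2}.\tag{2.4}$$

If $g$ is constant on $B^+$, conditioning on $\Pi(B^+)$ gives $E\|Z\|_\infty\le C$. Adding an independent centered field can only increase this expectation, so the bound also holds for our $g$.

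Next, let $\Psi$ be the supremum of countably many $|\int\psi\,d\tilde\Pi|$, where $|\psi|\le a$ and the integrals have variances at most $\varsigma^2$. By Corollary 2 of Reynaud-Bouret (2003), there is an absolute constant $C_0$ such that

$$P\{\Psi>2E\Psi+C_0\varsigma u+C_0au^2\}\le e^{-u^2}.\tag{2.5}$$

This applies to $\|\cdot\|_\infty$ by duality with $L_1(B)$. We use it with $a=O(\nu^{-1/2})$, so that $au^2=o(u)$.

In particular, there is an $\varepsilon_0>0$ such that $P\{R_B>su\}\le e^{-u^2}$ whenever $g\le\varepsilon_0$ on $B^+$. By Lemma 3 these cubes contribute $o(T(u))$. We discard them. On the remaining $B^+$ we have $g\ge\varepsilon_0/2$.

*Step 2: a decomposition.* Fix $0<\delta<1/4$. Divide $B^+$ into $k$ congruent cubes $O_i$, where $k$ does not depend on $n$. Let $N_i=\Pi(O_i)$ and $\nu_i=EN_i\asymp\nu$. Realize the points in $O_i$ as the first $N_i$ terms of an independent sequence $X_{i1},X_{i2},\dots$ with density proportional to $g1_{O_i}$. Put $a_i(x)=EK(x-X_{i1})$.

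For $z\in\mathbb R^k$ with $N_i(z):=\lfloor\nu_i+\nu_i^{1/2}z_i\rfloor\ge0$, define

$$Z^z(x)=\nu^{-1/2}\sum_i\Big(\sum_{l\le N_i(z)}K(x-X_{il})-\nu_ia_i(x)\Big)=\ell^z(x)+\Delta^z(x),$$

where $\ell^z=\sum_i(\nu_i/\nu)^{1/2}z_ia_i$. The Cauchy–Schwarz inequality gives

$$|\ell^z(x)|\le v(x)^{1/2}|z|\le(s+o(1))|z|.$$

Let $\zeta_i=(N_i+\eta_i-\nu_i)/\nu_i^{1/2}$, where the $\eta_i$ are uniform on $[0,1)$ and independent of everything else. Then $Z=Z^\zeta$ on $B$, and $\zeta$ has a density $\varphi_n$.

Up to a uniform error $O(\nu^{-1/2})$, the field $\Delta^\zeta$ equals

$$Z-E(Z\mid N_1,\dots,N_k)=\nu^{-1/2}\int\Big(K(\cdot-y)-\sum_ia_i(\cdot)1_{O_i}(y)\Big)\tilde\Pi(dy).$$

The expected supremum of this field is at most $2E\|Z\|_\infty$. By (C6), its variance is uniformly small when $k$ is large. We can therefore fix $k$ so that (2.5) and (2.1) give

$$P\{\|\Delta^\zeta\|_\infty>\delta su\}\le e^{-u^2},\qquad P\{|\zeta|>yu\}\le e^{-y^2u^2/2+o(u^2)}\quad(y>0\text{ fixed}).\tag{2.6}$$

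If $R_B>su$ and $\|\Delta^\zeta\|_\infty\le\delta su$, then $|\zeta|\ge(1-2\delta)u$. Since $\delta$ is arbitrary, (2.6) and Lemma 3 prove (2.2). They also give

$$T(u)=(1+o(1))\sum_B\int_{\mathcal Z}\varphi_n(z)P(\mathcal G_z)\,dz,\tag{2.7}$$

where

$$\mathcal Z=\{(1-2\delta)u\le|z|\le(1+\delta)u\},\qquad \mathcal G_z=\{\|Z^z+m\|_B>su,\ \|\Delta^z\|_\infty\le\delta su\}.$$

*Step 3: dilation of the counts.* Fix a real $t$. For $z\in\mathcal Z$ put $\epsilon=t/u^2$ and $z'=(1+\epsilon)z$. We have $P\{N_i=j+1\}/P\{N_i=j\}=\nu_i/(j+1)$. Passing from $N_i(z)$ to $N_i(z')$ takes $\epsilon\nu_i^{1/2}z_i+O(1)$ signed steps. Each upward step changes the logarithm of the probability by $-z_i\nu_i^{-1/2}+o(u\nu^{-1/2})$, because $u=o(\nu^{1/2})$. Hence

$$\log\frac{\varphi_n(z')}{\varphi_n(z)}=-\epsilon|z|^2+o(1)\ge-t-4\delta|t|+o(1).\tag{2.8}$$

At most $k_1=\lceil C\nu^{1/2}/u\rceil$ points are added to or removed from each $O_i$. By (2.4),

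$$E\|\Delta^{z'}-\Delta^z\|_\infty\le C(k_1/\nu)^{1/2}=o(1/u).$$

So the event $\mathcal H=\{\|\Delta^{z'}-\Delta^z\|_\infty>\delta s/u\}$ has probability $o(1)$.

We need $\mathcal H$ to remain unlikely on the rare event $\mathcal G_z$. In the $i$th sequence, $\mathcal H$ involves at most $k_1$ indices, all on the same side of $N_i(z)$. Replace them by disjoint sets of the same size on the same side. This produces

$$k_2=\lfloor\min_iN_i(z)/k_1\rfloor\ge cu\nu^{1/2}$$

independent copies $\mathcal H_j$ of $\mathcal H$. The event $\mathcal G_z$ is invariant under permutations that preserve each set $\{1,\dots,N_i(z)\}$. Thus $P(\mathcal G_z\cap\mathcal H_j)=P(\mathcal G_z\cap\mathcal H)$ for all $j$. Average over $j$, and use Hoeffding's inequality together with $k_2/u^2\to\infty$:

$$P(\mathcal G_z\cap\mathcal H)\le\delta P(\mathcal G_z)+P\Big\{\sum_j1_{\mathcal H_j}>\delta k_2\Big\}\le\delta P(\mathcal G_z)+e^{-u^2}.\tag{2.9}$$

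Since $\ell^z$ is linear in $z$,

$$Z^{z'}+m=(1+\epsilon)(Z^z+m)-\epsilon(\Delta^z+m)+(\Delta^{z'}-\Delta^z).$$

On $\mathcal G_z\setminus\mathcal H$ this gives $\|Z^{z'}+m\|_B>s(u+t'/u)$, where $t'=t-2\delta(|t|+1)$. The Jacobian of $z\mapsto z'$ tends to one, so (2.7)–(2.9) yield

$$\liminf T(u+t'/u)/T(u)\ge(1-\delta)e^{-t-4\delta|t|}.$$

Keep $t'$ fixed and let $\delta\to0$. We obtain $\liminf T(u+t'/u)/T(u)\ge e^{-t'}$ for every real $t'$ and every admissible sequence $u$.

Finally, apply this bound to $\tilde u=u+t/u$ with $t'=-t+\varepsilon$. As $\tilde u+t'/\tilde u\ge u$ for large $n$, we get $\liminf T(u)/T(\tilde u)\ge e^{t-\varepsilon}$. This completes the proof of (2.3). □

Suppose now that $\lambda\ge1$. Put $p'=p$ if $\lambda<\infty$, and $p'=4L$ if $\lambda=\infty$. Define

$$\alpha=\lim 2L/p',\quad \xi_B=R_B^{p'},\quad u_{\mathcal B}=\inf\{u:T(u)\le1\},\quad b_{\mathcal B}=(su_{\mathcal B})^{p'},$$

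and let $\bar T(y)=\sum_BP\{\xi_B>yb_{\mathcal B}\}$.

**LEMMA 5.** *Assume (C6) and $\lambda\ge1$. Then $u_{\mathcal B}\sim(2L)^{1/2}$, and $\bar T(y)\to y^{-\alpha}$ for all $y>0$. For every $\varepsilon>0$ and large $n$,*

$$\bar T(y)\le Cy^{-\alpha-\varepsilon}\quad(0<y\le1).$$

*If $\lambda<\infty$, then also $\bar T(y)\le Cy^{-\alpha+\varepsilon}$ for $y\ge1$.*

PROOF. The first two assertions follow from (2.2) and (2.3), because

$$u_{\mathcal B}y^{1/p'}=u_{\mathcal B}+(\alpha\log y+o(1))/u_{\mathcal B}.$$

The sequence $u$ in Lemma 4 is arbitrary. Therefore, for any fixed $C_1$,

$$\bar T(2y)/\bar T(y)=2^{-\alpha y^{2/p'}}+o(1)$$

uniformly for $2^{-p'}\le y\le C_1^{p'}$. Iteration proves both bounds in this range.

For $y<2^{-p'}$, use $\bar T(y)\le Ce^L\le C2^{\alpha p'}$. If $\lambda<\infty$, Lemma 2 gives $\sum E(\xi_B/b_{\mathcal B})^3\le C_1^{p}$ for some $C_1$. Hence $\bar T(y)\le y^{-2}$ for $y>C_1^p$. □

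By dominated convergence, Lemma 5 implies

$$\sum_BE\chi(\xi_B/b_{\mathcal B})\to\int_0^\infty\chi(y)\,\alpha y^{-\alpha-1}dy.\tag{2.10}$$

Here $\chi$ is any piecewise power function for which the integral converges. If $\lambda=\infty$, we require $\chi$ to be bounded.

**LEMMA 6.** *If $p$ is bounded, then $\liminf\sigma^2(n)>0$ and*

$$h^d\operatorname{Var}S=\sigma^2(n)+\beta^2(n)+o(1)=O(1),\qquad h^{d/2}\operatorname{Cov}(S,U)=\beta(n)+o(1).$$

PROOF. Let $\mathcal W$ be white noise, and put

$$G(x)=\int K(x-y)g^{1/2}(y)\,d\mathcal W(y),\quad U_G=h^{d/2}\int g^{1/2}d\mathcal W,\quad S_G=\int\phi(G+m)w .$$

The field $G$ is a copy of $G_n(h\,\cdot)$, and $\operatorname{Var}U_G=1$. Gaussian integration by parts gives $h^{d/2}\operatorname{Cov}(S_G,U_G)=\beta(n)$. By definition, $h^d\operatorname{Var}S_G=\sigma^2(n)+\beta^2(n)$.

The covariance of $\phi(Z(x)+m(x))$ and $\phi(Z(y)+m(y))$ vanishes unless $x-y\in[-1,1]^d$. For such pairs it differs from its Gaussian counterpart by $o(1)$, uniformly. Indeed, along any sequence of pairs we can make $p$, $m(x)$, $m(y)$ and the covariance matrix converge, and then use (2.1) and Lemma 2. The same argument applies to the pair formed by $Z(x)$ and $\nu^{-1/2}\tilde\Pi(x+[-\frac12,\frac12]^d)$. Integration proves the two expansions.

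Now $h^{-d}\sigma^2(n)$ is the variance of $S_G-\operatorname{Cov}(S_G,U_G)U_G$. It is at least the variance of the projection of $S_G$ on the second Wiener chaos, which is

$$\frac12\iint\theta(x)\theta(y)\operatorname{Corr}^2(G(x),G(y))\,w(x)w(y)\,dx\,dy .$$

Here $\theta=E[(N^2-1)\phi(v^{1/2}N+m)]$. Since $\phi$ is convex and not affine, $\theta\ge0$, with strict inequality where $v>0$.

For small $c$, the set $\{g>c,\ w>c\}$ has measure at least $ch^{-d}$. On this set $\theta$ is bounded away from zero, and the correlation is at least $1/2$ when $|x-y|\le c$. Cover $A/h$ by $O(h^{-d})$ cubes of diameter $c$. The Cauchy–Schwarz inequality then shows that such pairs $(x,y)$ have measure at least a constant times $h^{-d}$. □

**PROOF OF THEOREM 1.** For $\lambda\le1$ we use unit cubes, with $\xi_Q=R_Q^p$ and $U_Q=n^{-1/2}\tilde\Pi(Q\cap A_n)$. By Theorem 2.6 of Chen and Shao (2004), a centered 1-dependent lattice sum $\sum W_Q$ of variance one is within $C\sum E|W_Q|^r$ of $N(0,1)$ in Kolmogorov distance, for $2<r\le3$.

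Let $W_Q$ be a centered function of $\xi_Q$, and let $W=\sum W_Q$. Suppose that $\operatorname{Var}W=1$, $\sum E|W_Q|^r\to0$ and $\operatorname{Cov}(W,U)\to\tau$. We have $\sum E|U_Q|^r\to0$, so the cited bound applies to linear combinations of $W$ and $U$. Also, $W^2$ is uniformly integrable, since $W\to_{\mathscr D}N(0,1)$ and $EW^2=1$. Lemma 1 gives

$$W^*\to_{\mathscr D}N(0,1-\tau^2),\qquad EW^*\to0,\qquad\operatorname{Var}W^*\to1-\tau^2.\tag{2.11}$$

*Bounded $p$.* Let $W$ be the standardized $S$. By Lemmas 2 and 6, $\sum E|W_Q|^3=O(h^{d/2})$, and every limit point $\tau$ satisfies $\tau^2<1$. Thus (2.11) proves (i). It also shows that

$$\operatorname{Var}J_n\sim h^d\sigma^2(n).\tag{2.12}$$

*The case $p\to\infty$, $\lambda<1$.* Let $\xi'_Q$ be a function of $\xi_Q$ with $0\le\xi_Q'\le\xi_Q$. Nonnegativity and Lemma 2 with $r=1$ give

$$\operatorname{Var}\sum\xi'_Q\ge\sum E\xi_Q'^2-3^d\sum(E\xi_Q)^2\ge\sum E\xi_Q'^2-e^L2^{-p}\Theta^2e^{o(p)}.\tag{2.13}$$

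Hölder's inequality and Lemma 2 with $r=3/2$ give

$$\Big|\operatorname{Cov}\Big(\sum\xi'_Q,U\Big)\Big|\le e^{L/2}(3/4)^{p/2}\Theta e^{o(p)}.\tag{2.14}$$

By Lemma 3 with $u^2=2p$,

$$\sum E\xi_Q^2\ge(su)^{2p}T(u)\ge e^L\Theta^2e^{o(p)}.$$

Hence $\operatorname{Var}S\ge e^L\Theta^2e^{o(p)}$, and $\tau=0$ for the standardized $S$. For $r=2+2\varepsilon$, Lemma 2 gives

$$\sum E|W_Q|^r\le\exp\{-\varepsilon L+p(1+\varepsilon)\log(1+\varepsilon)+o(p)\}.$$

This tends to zero for small $\varepsilon$, because $\lambda<1$. Now (2.11) proves (i).

From here on, $b$ denotes $b_{\mathcal B}$ for the family of unit cubes.

*The case $\lambda=1$.* Here $\alpha=2$ and $b=e^{L/2}\Theta e^{o(p)}$. Let $\xi_Q'=\xi_Q1\{\xi_Q\le b\}$ and $\kappa^2=\operatorname{Var}\sum\xi_Q'$. Lemma 5 and the divergence of $\int_0^1y^{-1}dy$ show that $b^{-2}\sum E\xi_Q'^2\to\infty$. By (2.13),

$$\kappa^2\ge(1-o(1))\sum E\xi_Q'^2,\qquad\kappa/b\to\infty.$$

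So the standardized sum of the $\xi'_Q$ satisfies $\sum E|W_Q|^3\le Cb/\kappa\to0$, and $\tau=0$ by (2.14). Moreover, $\sum E(\xi_Q-\xi_Q')=O(b)=o(\kappa)$ by (2.10). Lemma 1(a) and (2.11) give

$$(S^*-ES^*)/\kappa\to_{\mathscr D}N(0,1).$$

Take $b_n=h^d\kappa$. Lemma 2 gives $\kappa\le be^{o(p)}$, so $b_n^{1/p}$ has the asserted behavior.

*Choice of blocks for $\lambda>1$.* Let $\chi(y)=\min(y,1)$ if $\alpha<1$, and $\chi(y)=\min(y^2,1)$ otherwise. By (2.10), $\sum_QE\chi(\xi_Q/b)\le C$. Let $\mathcal C$ be the set of unit cubes not covered by $\mathcal B=\mathcal B_{M,j}$. A given unit cube lies in $\mathcal C$ for a fraction at most $d/M$ of the shifts $j$. So we can choose $j=j(n)$ such that

$$\sum_{Q\in\mathcal C}E\chi(\xi_Q/b)\le C/M.\tag{2.15}$$

The $\xi_Q$ split into $2^d$ classes of independent variables, so Lemma 5 gives $P\{\max_Q\xi_Q>b\}\ge c$. For large $M$, (2.15) then implies $\sum_{B\in\mathcal B}P\{\xi_B>b\}\ge c/2$. By Lemma 5, for large $n$,

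$$b\le Cb_{\mathcal B}.\tag{2.16}$$

The constants in (2.15) and (2.16) do not depend on $M$.

The sets $B^+$ tile $\mathbb R^d$. Thus $U=\sum U_B$, where $U_B=n^{-1/2}\tilde\Pi(B^+\cap A_n)$. The pairs $(\xi_B/b_{\mathcal B},U_B)$ are independent, and they are infinitesimal by (2.2).

*The case $1<\lambda<\infty$.* By Lemma 5, (2.10) and the convergence criterion for triangular arrays [Petrov (1975), Chapter IV],

$$b_{\mathcal B}^{-1}\sum_B\big(\xi_B-E\xi_B1\{\xi_B\le b_{\mathcal B}\}\big)\to_{\mathscr D}Y'_\alpha .$$

Here $Y'_\alpha$ is defined like $Y_\alpha$, but with $1\{y\le1\}$ in place of $c_\alpha(y)$. Any joint limit with $U$ is infinitely divisible. Its first coordinate has no Gaussian part and its second has no jumps, so the coordinates are independent.

By (2.15), the probability that $\xi_Q>b$ for some $Q\in\mathcal C$ is at most $C/M$. Also, the variance of $\sum_{\mathcal C}\xi_Q1\{\xi_Q\le b\}$ is at most $Cb^2/M$. Let $M=M(n)\to\infty$ so slowly that the preceding limit relations persist, and put

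$$a'=\sum_BE\xi_B1\{\xi_B\le b_{\mathcal B}\}+\sum_{\mathcal C}E\xi_Q1\{\xi_Q\le b\}.$$

By (2.16) and Lemma 1, both $(S-a')/b_{\mathcal B}$ and $(S^*-a')/b_{\mathcal B}$ converge to $Y'_\alpha$. Take $b_n=h^db_{\mathcal B}$. It remains to identify the centering.

For $\alpha=1$, take $a_n=h^da'$. For $\alpha<1$, (2.10), (2.15) and (2.16) give $a'/b_{\mathcal B}\to\alpha/(1-\alpha)$. Since $Y'_\alpha+\alpha/(1-\alpha)=_{\mathscr D}Y_\alpha$, we may take $a_n=0$.

For $\alpha>1$, fix $1<r<\alpha$ and split each $\xi_Q$ at the level $b$. In each of the $2^d$ independent classes, bound the small parts by their variance and the large parts by the von Bahr–Esseen inequality. With (2.10), this gives $E|S-ES|^r\le Cb^r$.

By (2.16) and tightness, $(S-a')/b_{\mathcal B}$ is uniformly integrable, and hence so is its starred version. Both means therefore converge to $EY'_\alpha$. Since $Y'_\alpha-EY'_\alpha=_{\mathscr D}Y_\alpha$, we may take $a_n=EJ_n$.

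*The case $\lambda=\infty$.* Here $\alpha=1/2$. The number of $B$ with $\xi_B>yb_{\mathcal B}$ converges to a Poisson variable with mean $y^{-1/2}$. As above, this limit is independent of the limit of $U$. Let $M\to\infty$ slowly. By (2.10), (2.15) and (2.16),

$$\sum_B\xi_B=O_P(b_{\mathcal B}),\qquad\sum_{\mathcal C}\xi_Q=o_P(b_{\mathcal B}).$$

Let $R=\|Z+m\|_{L_p(w)}$. Then $R^{p'}$ is the $\ell_{p/p'}$-norm of the vector formed by the $\xi_B$ and the $\xi_Q$, $Q\in\mathcal C$. It lies between the largest entry and $(\text{largest entry})^{1-p'/p}(\text{sum of entries})^{p'/p}$. As $p'/p\to0$,

$$R^{p'}=\max_B\xi_B+o_P(b_{\mathcal B}).$$

Lemma 1 now gives

$$P\{2L\log(R^*/(su_{\mathcal B}))\le x\}\to\exp(-e^{-x}).$$

Since $R_n=h^{d/p}R^*$ and $h^{d/p}\to1$, (iii) holds with $c_n=h^{d/p}su_{\mathcal B}$. □

**PROOF OF COROLLARY.** Suppose that $\limsup p/L\le1$. Center $J_n$ at its median, and scale it so that its interquartile range is that of $N(0,1)$. By Theorem 1, every subsequence has a further subsequence along which the result converges to $N(0,1)$.

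Otherwise, $p/L\to\lambda>1$ along a subsequence. If $\lambda<\infty$, part (ii) and the convergence of types theorem exclude a normal limit. If $\lambda=\infty$, let $q_1\le q_2\le q_3$ be the quartiles of $J_n$. Part (iii) gives $\log(q_3/q_2)\asymp p/L\to\infty$. Hence $(q_3-q_2)/(q_2-q_1)\to\infty$, whereas a normal limit would force this ratio to tend to one. □

**PROOF OF THEOREM 2.** First let $p$ be bounded. For independent centered $\eta_i$ with total variance $\varsigma^2$, Theorem 4.1 of Rio (2009) bounds the squared $L_2$-Wasserstein distance from $\sum\eta_i$ to $N(0,\varsigma^2)$ by $C\varsigma^{-2}\sum E\eta_i^4$.

The variable $Z^*(x)$ is a sum of $n$ such terms, each bounded by $C\nu^{-1/2}$. Its variance is $v(x)-h^df_{(n)}^2(hx)$, and $f_{(n)}^2(hx)\le Cv(x)$. So it can be coupled with $G(x)$ at $L_2$-distance $O(\nu^{-1/2}+h^d)$. All moments are bounded, and therefore

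$$|EJ_n-e(n)|\le C(\nu^{-1/2}+h^d)=o(h^{d/2}).$$

Together with (2.12) and Lemma 6, this proves the assertion.

Now let $p\to\infty$. We use Lindeberg's method. For $0\le t\le1$, let $Z_t$ be the sum of $(1-t)^{1/2}G$ and an independent field defined like $Z$, but from a Poisson process of intensity $t\nu g$. The proof of Lemma 2 applies to $Z_t$.

Let $\Psi$ be a smooth function of the values of the field at $j\le2$ points $x_i$. Then $\frac d{dt}E\Psi(Z_t)$ is the integral, against $\nu g(y)\,dy$, of the expected remainder in the second-order Taylor expansion of $\Psi$ at $Z_t$, with increment $(\nu^{-1/2}K(x_i-y))_i$. Take $\Psi(z)=\prod_i\phi(z_i+m(x_i))$. Its third derivatives are at most $Cp^3(\max|z_i|+\bar m+1)^{jp}$. Lemma 2 gives

$$|E\Psi(Z)-E\Psi(G)|\le\nu^{-1/2}(j/2)^{jp/2}\Theta^je^{o(p)}.$$

Since $\nu e^{-L}=nh^{2d}\to\infty$, integration yields, for large $n$,

$$|ES-h^{-d}e(n)|\le e^{L/2}2^{-p/2}\Theta e^{o(p)},\qquad|\operatorname{Var}S-\operatorname{Var}S_G|\le e^{L/2}\Theta^2e^{o(p)}.\tag{2.17}$$

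For $\lambda<2$, the scale used for $S$ in the proof of Theorem 1 is at least $e^{L/2}\max(1,\lambda)^{-p/2}\Theta e^{o(p)}$. That proof also showed that $ES^*-ES$ is negligible on this scale. So $e(n)$ may replace $EJ_n$.

If $\lambda<1$, then $\operatorname{Var}S^*\sim\operatorname{Var}S\ge e^L\Theta^2e^{o(p)}$, while $\beta^2(n)\le2^{-p}\Theta^2e^{o(p)}$. Thus (2.17) gives $\operatorname{Var}J_n\sim h^d\sigma^2(n)$. □

**PROOF OF THEOREM 3.** Put $u=(2L)^{1/2}$. It suffices to prove that

$$su_{\mathcal B}=V(p)^{1/p}y_n+o(1/u)\tag{2.18}$$

when $M\to\infty$ slowly. Here $V(p)^{1/p}$ is read as $1$ if $p=\infty$. As $\bar m=o(1/u)$, we may take $m=0$.

Fix $M$. Let $H_B$ be the maximum of $|Z|$ on the rectangle $B'=B\cap(A/h)$, attained at $x_B$. Lemma 4 for $p=\infty$ provides $y\sim su$ such that the variables $t_B=u(H_B-y)/s$ satisfy

$$\sum_BP\{t_B>t\}\to e^{-t}\quad(t\in\mathbb R),\qquad\sum_BP\{t_B>t\}\le Ce^{-t/2}\quad(0\le t\le u^2).\tag{2.19}$$

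*The shape of a high peak.* Let $\rho(x)=D^{-1}\int K(z)K(z+x)\,dz$. Apply Step 2 of Lemma 4 with $B^+$ in place of $B$, to $K$ and to its first two derivatives. Outside events of total probability $O(e^{-\delta L/2})$, every discarded cube has $H_B\le su/2$, and on every other cube

$$|\zeta|\le(1+\delta)u,\qquad\|\Delta^\zeta\|_{C^2(B^+)}\le\delta su.$$

We can write $\ell^\zeta(x)=\int K(x-z)\psi(z)g(z)\,dz$, where $\psi=\sum(\nu/\nu_i)^{1/2}\zeta_i1_{O_i}$ and $\int\psi^2g=|\zeta|^2$. If $H_B>(1-\delta)su$, there is near equality in the Cauchy–Schwarz inequality at $x_B$. Consequently $g(x_B)=F+O(\delta)$ and, for one choice of sign,

$$\int\big(\psi\mp(u/s)K(x_B-\cdot)\big)^2g\le C\delta u^2 .$$

Now let $\delta\to0$ slowly. Outside events of total probability $o(u^{-d})$, either $H_B\le(1-\delta)su$ or

$$\|Z\mp su\,\rho(\cdot-x_B)\|_{C^2(B^+)}=o(u).\tag{2.20}$$

We have $|\rho|<1$ away from $0$, and the Hessian of $\rho$ at $0$ is the negative definite matrix $-\Lambda$. Let $\varepsilon_n\to0$ slowly. Under (2.20), the Hessian of $|Z|$ is $-su(\Lambda+o(1))$ within distance $\varepsilon_n$ of $x_B$, and $|Z|\le(1-c\varepsilon_n^2)su$ elsewhere on $B^+$.

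Call $B$ *interior* if $x_B$ is farther than $\varepsilon_n$ from $\partial B'$. For such $B$ we have $\nabla Z(x_B)=0$, and Laplace's method gives

$$R_B=\{(1+o(1))V(p)\}^{1/p}H_B,\qquad|B'\cap\{|Z|>y\}|=(1+o(1))\frac{V(2L)\,(t_B)_+^{d/2}}{\Gamma(1+d/2)}.\tag{2.21}$$

For the other cubes, concavity gives $|Z(x)|\le H_B-cu|x-x_B|^2$ on $B'$. So (2.21) holds for them as an upper bound, with $C$ in place of $1+o(1)$. By (2.19),

$$\mathcal E:=\sum_B\int_{B'}P\{|Z(x)|>y\}\,dx=O(u^{-d}).$$

*A second computation of $\mathcal E$.* We have $u^3=o(\nu^{1/2})$ and $v=Dg+O(h)$. Cramér's theorem therefore gives

$$P\{|Z(x)|>y'\}\sim P\{(Dg(x))^{1/2}|N|>y'\},$$

uniformly for $y'=y+O(1/u)$ and $g(x)\ge\varepsilon_0$. By (2.1), the points with $g<\varepsilon_0$ and the points within bounded distance of $\partial(A/h)$ contribute $o(u^{-d})$ to the integral of either side.

The right side changes by a factor $1+o(1)$ when $x$ moves a bounded distance. It changes by a bounded factor when $y'$ moves by $O(1/u)$. Hence

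$$\mathcal E=\Big(\frac M{M+1}\Big)^dh^{-d}\int_AP\{(Df(x))^{1/2}|N|>y\}\,dx+o(u^{-d}).\tag{2.22}$$

For the same reasons, for every fixed $C$, the integral of $P\{|Z(x)|>y-C/u\}$ over the $2\varepsilon_n$-neighborhood of $\bigcup\partial B'$ is $o(u^{-d})$.

Suppose that a noninterior cube satisfies (2.20) and $t_B>-C$. Then $|Z|>y-C'/u$ on a half-ball of radius $1/u$ centered at $x_B$, and this half-ball lies in the neighborhood above. So the expected number of such cubes tends to zero.

Now (2.19) and (2.21) give

$$\mathcal E\sim V(2L),\qquad\sum_BP\{R_B>V(p)^{1/p}y\}\to1 .$$

By (2.3), the second relation means that $su_{\mathcal B}=V(p)^{1/p}y+o(1/u)$. Let $M\to\infty$ slowly, and compare (2.22) with (1.2). The logarithmic derivative of the integral with respect to $y$ is at most $-y/s^2$, so $y=y_n+o(1/u)$. This proves (2.18). □
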